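\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=27mm]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\toP}{\xrightarrow{\PP}}
\allowdisplaybreaks

\begin{document}

\title{Stochastic leverage effect in high-frequency data:\\
exact consistency conditions and endogenous sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the exact range of cutting frequencies for which the Fourier estimator of the integrated leverage is consistent. Take $M$ return frequencies, $N\to\infty$ volatility frequencies and mesh at most $\tau$. Consistency on all deterministic grids holds if and only if $N/M\to0$ and $\tau N\log N=O(1)$. On all grids of stopping times it holds if and only if $N/M\to0$ and $\tau N^{3/2}\to0$. The theorem of Curato and Sanfelici required $N^2/M\to0$ and $MN\tau\to0$. For noisy prices, we estimate the stochastic leverage effect at the rate $n^{-1/8}$ when both the noise and the sampling times are endogenous, and we prove a feasible central limit theorem at every slower rate.
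\end{abstract}

\section{Introduction}

Volatility tends to rise when equity prices fall. This regularity has been called the leverage effect since \cite{B} and \cite{C82}. It is hard to measure with intra-daily data, because the volatility is latent and the recorded prices contain microstructure noise, see \cite{AFL13}. For a logarithmic price $p$ with spot variance $v=\sigma^2$, \cite{AJ14} measure it on $[0,T]$ by
\begin{equation}\label{R}
R_T=\frac{\langle p,v\rangle_T}{\sqrt{\langle p,p\rangle_T\langle v,v\rangle_T}}.
\end{equation}
As in Curato and Sanfelici \cite{CS}, we refer to $R_T$ as the \emph{stochastic leverage effect} and to its numerator as the \emph{integrated leverage}.

The \emph{Fourier estimator of the integrated leverage} (FEL) of \cite{BM10,CS15} rests on the method of \cite{MM09}. It has two cutting frequencies, $M$ for the returns and $N$ for the volatility. The main theorem of \cite{CS} states that the FEL is consistent on deterministic grids of mesh $\tau$ if
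\begin{equation}\label{old}
N\to\infty,\qquad N^2/M\to0,\qquad MN\tau\to0 .
\end{equation}
The regime $M\asymp1/\tau$ is treated in \cite{CS15}, again with $N^2/M\to0$. Central limit theorems are proved in \cite{C19} and in \cite{MT22}, where the rate $n^{-1/4}$ is reached with $n$ observations, $M\asymp n$ and $N\asymp n^{1/2}$. The volatility of volatility is studied in the same way in \cite{TLMM}. By \cite[Lemma 3.2]{Liu}, the rate $n^{-1/4}$ is minimax optimal. All these results on the FEL give sufficient conditions. We are not aware of necessary conditions, or of a result for observation times that react to the price.

Under microstructure noise, \cite{CS} find that the mean squared error of the FEL diverges, and they leave a central limit theorem for $R_T$ open. Other estimators reach the rate $n^{-1/8}$, see \cite{WM14,ASFLWY} for the integrated leverage and \cite{LLZ} for the volatility of volatility. The most general noise model we know in this context is that of \cite{XCW}. There the grid is equidistant, and the noise is a semimartingale amplitude times a stationary mixing sequence independent of the price. Rough volatility with i.i.d.\ noise is treated in \cite{CCWX}. Endogenous times together with noise have been studied for the integrated volatility, see \cite{LZZ,Koike}. The general theory of \cite{MZ17,SMZ} estimates covariations of latent spot processes, but it takes as given a preliminary estimator with a martingale error and small edge effects.

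This paper has two aims. The first is to replace (\ref{old}) by necessary and sufficient conditions, for the same estimator and under weaker assumptions on the model. They are
\begin{align*}
&N/M\to0\quad\text{and}\quad \tau N\log N=O(1) &&\text{for deterministic grids,}\\
&N/M\to0\quad\text{and}\quad \tau N^{3/2}\to0 &&\text{for grids of stopping times.}
\end{align*}
No upper bound on $M$ is needed. The FEL attains the rate $\tau^{1/4}$ on every grid of stopping times. We also find the exact conditions under which Fourier estimators of the three factors of (\ref{R}) are jointly consistent.

The second aim is to estimate $R_T$ when the noise and the sampling times both depend on the price. We obtain the rate $n^{-1/8}$ without independence or stationarity of the noise, and without assuming that the sampling intensity or the noise variance has a limit. At every slower rate, we obtain a feasible central limit theorem whose limit depends neither on the noise nor on the sampling scheme.

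Section \ref{s2} contains the model and the results without noise. Section \ref{s3} deals with noisy prices, and Section \ref{s4} concludes. All proofs are in the Appendix.

\section{Estimation of the stochastic leverage effect without microstructure noise}\label{s2}

We rescale time so that $T=1$ and write $R=R_1$. On a filtered probability space satisfying the usual conditions, let
\[
dp(t)=a(t)\,dt+\sigma(t)\,dW(t),\qquad dv(t)=b(t)\,dt+\gamma(t)\,dZ(t),\qquad v=\sigma^2,
\]
where $W$ and $Z$ are Brownian motions with $d\langle W,Z\rangle_t=\rho(t)\,dt$.
\begin{itemize}
\item \textbf{(H1)} The processes $a,b,\sigma,\gamma,\rho$ are progressively measurable, and their paths are almost surely bounded on $[0,1]$.
\end{itemize}
This drops the continuity and the moment conditions of \cite{CS}. Let $c(t)$ be the spot covariance matrix of $(p,v)$ and $\Sigma=\int_0^1c(t)\,dt$. The leverage process is $\eta(t)=\sigma(t)\gamma(t)\rho(t)$, and the integrated leverage is $\eta=\int_0^1\eta(t)\,dt=\Sigma_{12}$.

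A \emph{stopping grid of mesh at most $\tau$} consists of stopping times $0=t_0<\dots<t_n=1$ with $t_{i+1}-t_i\le\tau$. The number $n$ is finite and may be random, while $\tau$ is deterministic. Limits are taken along a sequence of grids and deterministic tuning parameters, whose index we omit. Along this sequence the filtration may be enlarged, as long as $W$ and $Z$ remain Brownian motions.

\subsection{Consistency region of the Fourier estimator of the integrated leverage}

Put $e_m(x)=\mathrm{e}^{2\pi\ii mx}$ and $\delta_i=p(t_{i+1})-p(t_i)$. For integers $M,N\ge1$, the estimated Fourier coefficients and the FEL are
\begin{gather*}
c_n(s;dp)=\sum_{i=0}^{n-1}e_{-s}(t_i)\delta_i,\qquad
c_{n,M}(l;v)=\frac1{2M+1}\sum_{|s|\le M}c_n(s;dp)\,c_n(l-s;dp),\\
\hat\eta=\frac1{2N+1}\sum_{|l|\le N}2\pi\ii l\,c_{n,M}(l;v)\,c_n(-l;dp).
\end{gather*}

\begin{Theorem}\label{T1}
Let $(M,N,\tau)$ run through a sequence with $N\to\infty$.
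\begin{enumerate}
\item[(a)] We have $\hat\eta\toP\eta$ for every model satisfying (H1) and every sequence of deterministic grids of mesh at most $\tau$ if and only if
\[
N/M\to0\qquad\text{and}\qquad \tau N\log N=O(1).
\]
\item[(b)] We have $\hat\eta\toP\eta$ for every model satisfying (H1) and every sequence of stopping grids of mesh at most $\tau$ if and only if
\[
N/M\to0\qquad\text{and}\qquad \tau N^{3/2}\to0.
\]
\end{enumerate}
The conditions remain necessary if only models with bounded continuous coefficients are allowed. In particular, they are also exact for the model class of \cite{CS}.
\end{Theorem}

\begin{Theorem}\label{T2}
Assume (H1) and $2\le N\le\min(M/2,1/\tau)$. Then
\[
\hat\eta-\eta=O_\PP\Big(\frac1{\sqrt N}+\sqrt{\frac NM}+\sqrt{N\tau}+\varpi\Big),\qquad
\varpi=\begin{cases}0&\text{on equidistant grids,}\\ \tau N\log N&\text{on deterministic grids,}\\ \tau N^{3/2}&\text{on stopping grids.}\end{cases}
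\]
In particular, $N\asymp\tau^{-1/2}$ and $1/M=O(\tau)$ give the rate $\tau^{1/4}$ on all stopping grids.
\end{Theorem}

\begin{Remark}
Let $M\asymp\tau^{-x}$ and $N\asymp\tau^{-y}$ with $y>0$. Condition (\ref{old}) reads $2y<x<1-y$. It forces $y<1/3$ and so excludes the optimal choice $y=1/2$. The exact regions are $y<\min(x,1)$ in (a) and $y<\min(x,2/3)$ in (b).

The logarithm in (a) comes from grids whose spacing oscillates at frequency $N$. The threshold in (b) is already met when $p$ is a Brownian motion and the sampling frequency doubles after each fall of the price. The FEL then has a negative bias, although the volatility is constant.
\end{Remark}

\subsection{Consistency of the Fourier estimator of the stochastic leverage effect}

Let $d_l=2\pi\ii l\,c_{n,M}(l;v)$, and let $\bar d$ be the mean of $d_{-N},\dots,d_N$. Define
\[
\hat\sigma^2=c_{n,M}(0;v),\qquad
\hat\gamma^2=\frac1{2N+1}\sum_{|l|\le N}|d_l-\bar d|^2,\qquad
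\hat R=\frac{\hat\eta}{\sqrt{\hat\sigma^2\hat\gamma^2}}.
\]

\begin{Corollary}\label{C1}
Let $N\to\infty$. We have $(\hat\sigma^2,\hat\eta,\hat\gamma^2)\toP(\Sigma_{11},\Sigma_{12},\Sigma_{22})$ for every model satisfying (H1) and all stopping grids of mesh at most $\tau$ if and only if
\begin{equation}\label{joint}
N^2/M\to0\qquad\text{and}\qquad N^2\tau\to0 .
\end{equation}
The same equivalence holds for deterministic grids. Under (\ref{joint}), $\hat R\toP R$ on $\{\Sigma_{11}\Sigma_{22}>0\}$.
\end{Corollary}

\begin{Remark}\label{centre}
The corresponding statement in \cite{CS} assumes $N^4/M\to0$ and $MN\tau\to0$. Its arXiv version uses $(2N+1)^{-1}\sum_{|l|\le N}(1-|l|/N)|d_l|^2$ in place of $\hat\gamma^2$. Our proof shows that under (\ref{joint}) this quantity converges to $\frac12\{\Sigma_{22}+(v(1)-v(0))^2\}$. This is why we change the weights and centre the coefficients.
\end{Remark}

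\section{Estimation of the stochastic leverage effect under endogenous microstructure noise}\label{s3}

Let $t_0<t_1<\dots$ be stopping times tending to infinity. For $t_i\le1$ we observe $t_i$ and $p(t_i)+\zeta_i$, where the noise $\zeta_i$ is $\F_{t_i}$-measurable. Choose integers $K\ge1$ and $L\ge4$, and put $h=L^{-2}$. For $1\le k\le L^2$, let $t_{k,1}<t_{k,2}<\dots$ be the sampling times after $(k-1)h$, and let $\zeta_{k,1},\zeta_{k,2},\dots$ be their noise terms. Set
\[
\bar\zeta_k=\frac1K\sum_{j=1}^K\zeta_{k,j},\qquad Y_k=\frac1K\sum_{j=1}^Kp(t_{k,j})+\bar\zeta_k .
\]
\begin{itemize}
\item \textbf{(H2)} With probability tending to one, $t_{k,K}\le kh$ for all $k\le L^2$. Moreover, for a constant $C$ and all $k\le L^2$,
\[
\|\bar\zeta_k\|_8\le C\sqrt h,\qquad \big\|\E[\bar\zeta_k\mid\F_{(k-1)h}]\big\|_8\le Ch .
\]
\end{itemize}
Here $\|\cdot\|_q$ is the norm of $L^q(\PP)$. On the exceptional event, the estimators below are defined arbitrarily.

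\begin{Remark}\label{examples}
The following situations are covered, as we verify in the Appendix.
\begin{enumerate}
\item[(i)] There is no noise and the mesh is at most $\tau$. Take $K=1$ and $L=\lfloor\tau^{-1/2}\rfloor$.
\item[(ii)] For a deterministic $n\to\infty$ and a constant $c_0>0$, with probability tending to one, every subinterval of $[0,1]$ of length $n^{-1/2}$ contains at least $c_0\sqrt n$ sampling times. The noise satisfies the mixingale condition (cf.\ \cite{McL})
\[
\big\|\E[\zeta_{k,j}\mid\F_{t_{k,j-m}}]\big\|_8\le\psi_m\quad(0\le m<j),\qquad\sum_m\psi_m<\infty .
\]
Take $K=\lfloor c_0\sqrt n\rfloor$ and $L=\lfloor n^{1/4}\rfloor$. An example is $\zeta_i=\sum_{m=0}^iw_m\epsilon_{i-m}$, where $\sum m|w_m|<\infty$ and $(\epsilon_i)$ is any uniformly bounded martingale difference sequence for $(\F_{t_i})$. Its conditional variance, and its dependence on returns and durations, may change at every tick.
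\item[(iii)] The grid is equidistant with step $1/n$, and the noise is i.i.d., independent of the model, with four moments. Take $K$ and $L$ as in (ii). Then (H2) holds after a truncation and a centring which, with probability tending to one, do not change the estimators. This includes the noise of \cite{CS}.
\end{enumerate}
\end{Remark}

The estimator uses one device twice: an increment is multiplied by the increment over an interval that is one step longer at each end. This product goes back to \cite{Zhou}, and \cite{XCW} use it for the spot variance in their leverage estimator. The local means $Y_k$ are a form of pre-averaging \cite{J09}. First, for $1\le j\le L$, put
\[
\hat v_j=\frac1{(L-3)h}\sum_{k=(j-1)L+3}^{jL-1}(Y_k-Y_{k-1})(Y_{k+1}-Y_{k-2}),\qquad U_j=(Y_{jL},\hat v_j)^\top .
\]
We will see that $U_j$ observes $(p,v)$ at time $j/L$ with an error obeying bounds of the form (H2), with $1/L$ in place of $h$. The device can therefore be repeated. For an integer $r\ge1$, let $\Delta=r/L$, $i^*=\lfloor(L-1)/r\rfloor$ and $\hat x_i=U_{ir}-U_{(i-1)r}$. Let $\widetilde\Sigma$ be the symmetric part of
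\[
\sum_{i=3}^{i^*}\hat x_i\,(U_{ir+1}-U_{(i-1)r-1})^\top,
\]
and let $\widetilde R=\widetilde\Sigma_{12}/(\widetilde\Sigma_{11}\widetilde\Sigma_{22})^{1/2}$, with $\widetilde R=0$ if a diagonal entry is not positive.

\begin{Theorem}\label{T3}
Assume (H1), (H2), $L\to\infty$ and $\Delta\to0$.
\begin{enumerate}
\item[(a)] If $r=1$, then $\widetilde\Sigma-\Sigma=O_\PP(h^{1/4})$, and $\widetilde R-R=O_\PP(h^{1/4})$ on $\{\Sigma_{11}\Sigma_{22}>0\}$. In cases (ii) and (iii) of Remark \ref{examples}, this is the rate $n^{-1/8}$.
\item[(b)] Let $r\to\infty$, and let the coefficients in (H1) be continuous. Let $F$ be a real $C^1$ function on an open set of symmetric matrices that contains $\Sigma$ almost surely. Write its differentials at $\Sigma$ and $\widetilde\Sigma$ as $\mathrm{tr}(G\,\cdot)$ and $\mathrm{tr}(\widetilde G\,\cdot)$, with $G$ and $\widetilde G$ symmetric. Then, stably in law,
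\[
\Delta^{-1/2}\big(F(\widetilde\Sigma)-F(\Sigma)\big)\to\sqrt{\mathcal V}\,\mathcal N,\qquad
\mathcal V=2\int_0^1\mathrm{tr}\big(Gc(t)Gc(t)\big)\,dt,
\]
where $\mathcal N$ is an independent standard normal variable. Moreover,
\[
\widetilde{\mathcal V}=\frac1{2\Delta}\sum_{i=4}^{i^*}\big(\hat x_i^\top\widetilde G\hat x_i-\hat x_{i-1}^\top\widetilde G\hat x_{i-1}\big)^2\toP\mathcal V .
\]
\end{enumerate}
\end{Theorem}

\begin{Remark}
Suppose that, almost surely, $c(t)$ is invertible for some $t$. For $F(\Sigma)=\Sigma_{12}/\sqrt{\Sigma_{11}\Sigma_{22}}$ we then have $\mathcal V>0$, so $(\widetilde R-R)/(\Delta\widetilde{\mathcal V})^{1/2}$ is asymptotically standard normal. In the noisy cases $\Delta^{1/2}\asymp r^{1/2}n^{-1/8}$, and $r$ may diverge arbitrarily slowly. We do not claim a central limit theorem for fixed $r$. For the integrated leverage, \cite{XCW} prove one at the exact rate under their stronger assumptions on the grid and the noise, and they also allow jumps.
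\end{Remark}

\section{Conclusions}\label{s4}

We have found the exact consistency region of the FEL, both for deterministic grids and for stopping grids. Endogenous sampling lowers the admissible order of $N$ from $\tau^{-1}/\log(1/\tau)$ to $o(\tau^{-2/3})$, but it does not affect the optimal rate $\tau^{1/4}$. With noisy prices, a two-stage estimator of the stochastic leverage effect keeps the rate $n^{-1/8}$ under endogenous noise and sampling. At an arbitrarily small cost in rate, it gives confidence intervals that need no estimate of the noise or of the sampling intensity.

\section*{Appendix: Proofs}
\setcounter{Theorem}{0}
\renewcommand{\theTheorem}{A.\arabic{Theorem}}

We may assume that $a,b,\sigma,\gamma$ are bounded by a constant. Indeed, let $T_k$ be the first time at which $|a|+|b|+|\sigma|+|\gamma|>k$. From $T_k$ on, replace $a,b,\gamma$ by $0$ and $\sigma$ by $\sqrt{v(T_k)}$, and take $\sigma=v\equiv0$ if $T_k=0$. Keep the sampling times and the noise. By (H1), the probability that this changes the model on $[0,1]$ tends to zero as $k\to\infty$.

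Below, $C$ and $c$ are positive constants that do not depend on the grid or the tuning parameters. We write $|\cdot|_q$ for the norm of $L^q([0,1]^d)$ or $\ell^q$. For $S\in\{p,v\}$, $q\ge2$ and progressive $H$, the Burkholder--Davis--Gundy and Minkowski inequalities give
\begin{equation}\label{bdg}
\Big\|\int_s^tH\,dS\Big\|_q\le C\Big(\int_s^t\|H(u)\|_q^2\,du\Big)^{1/2}.
\end{equation}
By iteration, for $d\le3$, a deterministic bounded kernel $F$, progressive $|H_j|\le1$ and $S_j\in\{p,v\}$,
\begin{equation}\label{iter}
\Big\|\int_{x_1<\dots<x_d}F(x)\prod_jH_j(x_j)\,dS_1(x_1)\cdots dS_d(x_d)\Big\|_2\le C|F|_2 .
\end{equation}
Let $D_N=(2N+1)^{-1}\sum_{|l|\le N}e_l$. Parseval's identity, the bound on the Lebesgue constants and Bernstein's inequality (see \cite{Katz}) give, for $N\ge2$,
\begin{equation}\label{dir1}
|D_N|_2=(2N+1)^{-1/2},\qquad|D_N^{(j)}|_\infty\le(2\pi N)^j,\qquad|D_N^{(j)}|_1\le CN^{j-1}\log N\quad(j\le3).
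\end{equation}
Differentiating $D_N(w)=\sin((2N+1)\pi w)/((2N+1)\sin\pi w)$ gives
\begin{equation}\label{dir2}
D_N'(w)=\pi\cot(\pi w)\big(\cos(2\pi Nw)-D_N(w)\big)-\pi\sin(2\pi Nw).
\end{equation}
Let $\langle w\rangle$ be the distance from $w$ to $\mathbb Z$. Then $|D_N'(w)|\le C\min(N^2\langle w\rangle,1/\langle w\rangle)$ and $|D_M(w)|\le1/(M\langle w\rangle)$, so
\begin{equation}\label{dir3}
|D_M(w)D_N'(w)|\le\frac{CN^2}{M(1+N\langle w\rangle)^2}.
\end{equation}

For a stopping grid put $\phi(x)=\max\{t_i:t_i\le x\}$ and $\theta(x)=(x-\phi(x))/\tau\in[0,1]$. Both processes are progressive. For $s\in\mathbb Z^d$ let
\[
I(s)=\int_{0<x_1<\dots<x_d<1}\prod_je_{s_j}(\phi(x_j))\,dp(x_1)\cdots dp(x_d).
\]
The next lemma adapts the power series argument for perturbed exponentials of \cite{DS} to random grids.

\begin{Lemma}\label{L1}
Consider a stopping grid of mesh at most $\tau$.
\begin{enumerate}
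\item[(i)] If $Q\tau\le2$, then pathwise, for all coefficients $f_m$ and all $\psi\in L^2[0,1]$,
\begin{gather*}
\Big|\sum_{|m|\le Q}f_m(e_m\circ\phi-e_m)\Big|_2\le CQ\tau|f|_2,\\
\sum_{|m|\le Q}\Big|\int_0^1(e_{-m}\circ\phi-e_{-m})\psi\Big|^2\le C(Q\tau)^2|\psi|_2^2 .
\end{gather*}
\item[(ii)] If $d\le3$, $s^0\in\mathbb Z^d$ and $f$ is supported on $\{s\in\mathbb Z^d:|s-s^0|_\infty\le2/\tau\}$, then $\|\sum_sf(s)I(s)\|_2\le C|f|_2$.
\end{enumerate}
\end{Lemma}

\begin{proof}
We have the uniformly convergent expansion
\[
e_m\circ\phi=e_m\sum_{k\ge0}\frac{(-2\pi\ii m\tau)^k}{k!}\,\theta^k .
\]
By Parseval's identity, the terms of order $k\ge1$ contribute at most $(2\pi Q\tau)^k|f|_2/k!$ to the first norm in (i). Summing over $k$ proves the first inequality, and the second is its dual.

For (ii), write $e_{s_j}\circ\phi=(e_{s_j^0}\circ\phi)(e_{s_j-s_j^0}\circ\phi)$ and expand the second factor. The term of order $(k_1,\dots,k_d)$ has the form (\ref{iter}), with $H_j=\theta^{k_j}\,e_{s^0_j}\circ\phi$ and the deterministic kernel
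\[
F(x)=\sum_sf(s)\prod_j\frac{(-2\pi\ii\tau(s_j-s_j^0))^{k_j}}{k_j!}\,e_{s_j-s_j^0}(x_j).
\]
Parseval's identity gives $|F|_2\le|f|_2\prod_j(4\pi)^{k_j}/k_j!$, which is summable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
\emph{Step 1: decomposition.} Put
\[
X_m=\int_0^1e_m\circ\phi\,dp=c_n(-m;dp),\qquad V_m=\int_0^1(e_{-m}\circ\phi)\,v\,dy,\qquad v_m=\int_0^1e_{-m}v\,dy .
\]
It\^o's product formula gives
\begin{align}
X_{-s}X_{s-l}&=I(-s,s-l)+I(s-l,-s)+V_l,\label{prod2}\\
X_{-s}X_{s-l}X_l&=I^{\rm sym}(-s,s-l,l)+V_lX_l+V_{s-l}X_{s-l}+V_{-s}X_{-s},\label{prod3}
\end{align}
where $I^{\rm sym}$ is the sum of $I$ over the six permutations of the arguments. Multiply (\ref{prod3}) by $2\pi\ii l/((2N+1)(2M+1))$ and sum over $|l|\le N$ and $|s|\le M$. The last term drops out because $\sum l=0$. We get
\begin{equation}\label{dec}
\hat\eta=J+A+B,\qquad A=\sum_m\alpha_mV_mX_m,\qquad B=\sum_m\beta_mV_mX_m,
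\end{equation}
where $J$ collects the triple integrals, and
\[
\alpha_m=\frac{2\pi\ii m}{2N+1}\mathbf 1_{\{|m|\le N\}},\qquad
\beta_m=\frac{2\pi\ii}{(2N+1)(2M+1)}\sum_{|l|\le N,\ |m+l|\le M}l
\]
are the Fourier coefficients of $D_N'$ and $-D_MD_N'$. Identity (\ref{dec}) holds for all $M$ and $N$, and $\alpha_0=\beta_0=0$. For $2N\le M$, the sequence $\beta$ is supported on $\mathcal B=\{m:M-N<|m|\le M+N\}$, and $|\beta_m|\le CN/M$.

The coefficients of $J$, indexed by $(s,l)$, have squared $\ell^2$ norm at most $CN/M$. Split the range of $s$ into at most $1+2M\tau$ intervals of length at most $1/\tau$. Since $N\le1/\tau$, Lemma \ref{L1}(ii) applies to each interval and each permutation. The Cauchy--Schwarz inequality over the intervals gives
\begin{equation}\label{J}
\|J\|_2^2\le C(1+M\tau)\frac NM=C\Big(\frac NM+N\tau\Big).
\end{equation}

\emph{Step 2: deterministic grids.} Let $g(x,z)=\int_z^1D_N'(\phi(x)-\phi(y))\,dy$. This is a finite sum of products of deterministic functions of $x$ and of $z$. Insert $v(y)=v(0)+\int_0^ydv$ into $A$ and use the product formula:
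\begin{equation}\label{Ag}
\begin{split}
A={}&v(0)\int_0^1g(x,0)\,dp(x)+\int_{z<x}g(x,z)\,dv(z)\,dp(x)\\
&+\int_{x<z}g(x,z)\,dp(x)\,dv(z)+\int_0^1g(x,x)\eta(x)\,dx .
\end{split}
\end{equation}
If $\phi$ is replaced by the identity, $g$ becomes $g_0(x,z)=D_N(x-z)-D_N(x)$. We have
\[
g(\cdot,z)=\sum_m\alpha_m\Big(\int_z^1e_{-m}\circ\phi\Big)\,e_m\circ\phi,\qquad|\alpha_m|\le\pi .
\]
The two inequalities of Lemma \ref{L1}(i) and Bessel's inequality therefore give $\sup_z|g(\cdot,z)-g_0(\cdot,z)|_2\le CN\tau$. By (\ref{iter}) and (\ref{dir1}), the first three terms of (\ref{Ag}) have $L^2$ norm at most $C(N^{-1/2}+N\tau)$.

The term $B$ satisfies (\ref{Ag}) with $-D_MD_N'$ in place of $D_N'$ in the definition of $g$. Since $\phi(x)-\phi(y)$ is within $\tau\le1/N$ of $x-y$, (\ref{dir3}) bounds this kernel $g$ by $CN/M$. Hence $\|B\|_2\le CN/M$. With $\kappa(x)=\int_x^1D_N'(\phi(x)-\phi(y))\,dy$, we have shown that
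\begin{equation}\label{det}
\Big\|\hat\eta-\int_0^1\kappa(x)\eta(x)\,dx\Big\|_2\le C\Big(\frac1{\sqrt N}+\sqrt{\frac NM}+\sqrt{N\tau}\Big).
\end{equation}

Expand $D_N'(\phi(x)-\phi(y))$ to first order around $x-y$. The remainder is at most $\tau\int_{-\tau}^\tau|D_N'''(x-y+u)|\,du$. By (\ref{dir1}), uniformly in $x$,
\begin{equation}\label{kappa}
\kappa(x)=1-D_N(x)+\tau\int_x^1D_N''(x-y)\big(\theta(y)-\theta(x)\big)\,dy+O(\tau^2N^2\log N).
\end{equation}
Thus $|\kappa-1+D_N|_\infty\le C\tau N\log N$, which gives the claim for deterministic grids.

On an equidistant grid, we use $D_N'(0)=0$ and sum a geometric series. For $x\in[t_i,t_{i+1})$ this gives
\[
\kappa(x)=\frac1{2N+1}\sum_{0<|l|\le N}\frac{2\pi\ii l/n}{1-e_{-l}(1/n)}\big(1-e_l(t_i)\big)=1-D_N(x)+O(N/n),
\]
provided that $N\le n/2$. If $n/2<N\le n$, it suffices to show that $\kappa$ is bounded in $L^1$. For $N<n$, the terms $l$ and $l-n$, $n-N\le l\le N$, combine to give the coefficient $2\pi\ii(2l-n)/(n(2N+1))$ in front of $\sum_{j=0}^{n-1-i}e_{-l}(j/n)$. In all cases the coefficients of these geometric sums are $O(1/n)$, and they are odd in $l$. Hence $\kappa(t_i)$ is $O(1)$ plus a combination of the functions $i\mapsto\cot(\pi l/n)(1-\cos 2\pi lt_i)$, $0<l<n$, with coefficients $O(1/n)$. This only gives $|\kappa|_1\le C\log n$. In the equidistant case of the theorem we therefore read the hypothesis $N\le1/\tau$ with $\tau\ge2/n$, which is no restriction on any sequence for which the stated bound tends to zero.

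\emph{Step 3: stopping grids.} Lemma \ref{L1}(i) gives, pathwise,
\[
\sum_{|m|\le N}|V_m-v_m|^2\le C(N\tau)^2,\qquad\sum_{m\in\mathcal B}|V_m-v_m|^2\le C(M\tau)^2 .
\]
For the second bound, take $Q=2M$ if $M\tau\le1$. If $M\tau>1$, take $Q=N$ and $\psi=v\,e_{\pm M}\circ\phi$; together with Bessel's inequality, this bounds the sum by $C$. Since $\|X_m\|_2\le C$, the Cauchy--Schwarz inequality in $m$ yields
\begin{equation}\label{endo}
\Big\|\sum_m(\alpha_m+\beta_m)(V_m-v_m)X_m\Big\|_2\le C\Big(N\tau+\frac NM\,M\tau\Big)\sqrt N\le C\tau N^{3/2}.
\end{equation}
Integration by parts gives
\begin{equation}\label{ibp}
2\pi\ii m\,v_m=\int_0^1e_{-m}\,dv-(v(1)-v(0)),
\end{equation}
so $\|mv_m\|_2\le C$. Put $X_m^0=\int_0^1e_m\,dp$. Then $\|X_m-X_m^0\|_2\le C|m|\tau$, and therefore
\[
\Big\|\sum_m\beta_mv_mX_m\Big\|_1\le C\frac{N^2}{M^2},\qquad
\Big\|\sum_m\alpha_mv_m(X_m-X_m^0)\Big\|_1\le CN\tau .
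\]
Finally, $\sum_m\alpha_mv_mX_m^0$ is the right-hand side of (\ref{Ag}) with $g_0$ in place of $g$. It is within $CN^{-1/2}$ of $\eta$ in $L^2$. Together with (\ref{dec}) and (\ref{J}), this completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
\emph{Step 1: sufficiency.} For (b) this follows from Theorem \ref{T2}. Under the conditions in (a), $\kappa$ is uniformly bounded by (\ref{kappa}). Integrate (\ref{kappa}) over $x\in[0,t]$. In the term containing $\theta(x)$ integrate first in $y$, and in the term containing $\theta(y)$ integrate first in $x$. Each inner integral is at most $2|D_N'|_\infty$ in modulus, so
\[
\Big|\int_0^t(\kappa(x)-1)\,dx\Big|\le C\big(N^{-1/2}+N\tau+\tau^2N^2\log N\big)\to0 .
\]
Step functions are dense in $L^1$. Hence $\int_0^1\kappa(x)\eta(x)\,dx\to\eta$ pathwise, and (\ref{det}) gives consistency.

\emph{Step 2: $N/M\to0$ is necessary.} Take $p=W$ and $v\equiv1$, so that $\eta=0$. Let $J_0$ be the FEL computed with $X_m^0$ in place of $X_m$. For fixed $M$ and $N$, $\hat\eta\toP J_0$ as the mesh tends to zero. We can therefore choose deterministic grids of mesh at most $\tau$ along which $\hat\eta-J_0\toP0$.

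In the decomposition (\ref{dec}) of $J_0$ we have $V_m=\mathbf 1_{\{m=0\}}$, so $A=B=0$. Thus $J_0$ is a triple Wiener integral, whose symmetric kernel has the Fourier coefficients
\[
f(s)=\frac{2\pi\ii\,\mathbf 1_{\{s_1+s_2+s_3=0\}}}{(2N+1)(2M+1)}\sum_{j\ne k}s_j\mathbf 1_{\{|s_j|\le N,\ |s_k|\le M\}},
\]
and $\E J_0^2=|f|_2^2/6$. Let $m=\min(M,N)$. Consider $s=(l,u,-l-u)$ with $N-m/2\le l\le N$ and $N-l<u\le M$. There are at least $mM/4$ such triples. For each of them $|s_3|>N$, so all terms of the last sum are nonnegative, and one of them equals $l\ge N/2$. Hence $\E J_0^2\ge c\min(1,N/M)$.

On Gaussian polynomials of bounded degree, the $L^4$ and $L^2$ norms are equivalent \cite[Theorem 5.10]{Jan}. By the Paley--Zygmund inequality, $J_0\toP0$ then implies $\E J_0^2\to0$, and so $N/M\to0$. This applies to both (a) and (b). We assume $N/M\to0$ from now on.

\emph{Step 3: $\tau N\log N=O(1)$ is necessary in (a).} Suppose that $\tau N\log N\to\infty$ along a subsequence. Put $\nu=\lceil\max(1/(N\tau),\sqrt{\log N})\rceil$, so that $\nu\to\infty$ and $(\log N)/\nu\to\infty$. Divide the first half of each interval $[j/N,(j+1)/N]$ into $\nu$ equal steps, and the second half into $2\nu$ equal steps. The mesh is $\tau'=1/(2N\nu)\le\tau$. The function $e_N\circ\phi$ has period $1/N$ and mean
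\[
\mu=\frac1{2\nu}\sum_{j=0}^{\nu-1}\mathrm e^{\pi\ii j/\nu}-\frac1{4\nu}\sum_{j=0}^{2\nu-1}\mathrm e^{\pi\ii j/(2\nu)} .
\]
Both sums have real part $1$, so $|\mu|\ge1/(4\nu)$.

By (\ref{dir2}), $D_N'(-w)=-\cos(2\pi Nw)/w+O(1+1/(Nw^2))$ for $0<w\le7/8$. Let $x\in[1/4,3/4]$. The range $x\le y\le x+1/N$ contributes $O(1)$ to $\kappa(x)$. For $y>x+1/N$, put $w=\phi(y)-\phi(x)$. Then $(y-x)/2\le w\le7/8$ for large $N$, and $|1/w-1/(y-x)|\le2\tau'/(y-x)^2$. Consequently, uniformly in $x$,
\begin{align*}
\kappa(x)&=-\mathrm{Re}\Big(e_{-N}(\phi(x))\int_{x+1/N}^1\frac{e_N(\phi(y))}{y-x}\,dy\Big)+O(1)\\
&=-\mathrm{Re}\big(\mu\,e_{-N}(\phi(x))\big)\log N+O(1).
\end{align*}
The second equality follows by integrating by parts, since $e_N\circ\phi-\mu$ has a primitive bounded by $2/N$. As $|e_N\circ\phi-e_N|\le\pi/\nu\to0$, we obtain $|\kappa|_1\ge c(\log N)/\nu-C\to\infty$.

By the Banach--Steinhaus theorem, there is a continuous real function $\psi$ for which $\int_0^1\kappa\psi$ is unbounded. Let $\chi$ be Lipschitz, supported in $[1/4,4]$, and equal to $u^{-1/2}$ for $u\in[1/2,2]$. Consider the model
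\[
dp=\sqrt v\,dW,\qquad dv=\psi(t)\chi(v)\,dW,\qquad v(0)=1 .
\]
Its coefficients are bounded and continuous. After multiplying $\psi$ by a small constant, Doob's inequality shows that $v$ stays in $[1/2,2]$ with positive probability. On this event $\eta(t)=\psi(t)$ for all $t$. By (\ref{det}) with $\tau'$ in place of $\tau$, we have $\hat\eta=\int_0^1\kappa\psi+o_\PP(1)$ on this event. So $\hat\eta$ is not consistent.

\emph{Step 4: $\tau N^{3/2}\to0$ is necessary in (b).} Suppose that $\tau N^{3/2}\ge\epsilon>0$ along a subsequence. Take $p=W$ and $v\equiv1$. Let $\ell=1/(12N)$ and $\tau'=\ell/\nu$, where $\nu$ is either $\lceil\sqrt N/\epsilon\rceil$ or twice this number. Then $\tau'\le\tau$ and $\tau'\asymp N^{-3/2}$. Since $2\cos^2(x/2)=1+\cos x$, one of the two choices gives $|\cos(\pi M\tau'/2)|\ge1/2$, and we make this choice. As $N\tau'\to0$, eventually
\begin{equation}\label{cos}
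|\cos(\pi m\tau'/2)|\ge1/4\qquad\text{for all }m\in\mathcal B .
\end{equation}
Let $\xi_j$ be the increment of $W$ over $\mathcal I_j=[(j-1)\ell,j\ell)$. Sample $\mathcal I_1$ with step $\tau'$. Sample $\mathcal I_{j+1}$ with step $\tau'$ if $\xi_j>0$, and with step $\tau'/2$ otherwise. This is a stopping grid. By (\ref{J}) and (\ref{endo}) with mesh $\tau'$, we have $\|J\|_2\to0$ and $\|A+B\|_2\le C$. Consistency would therefore imply $\E[A+B]\to0$.

Put $\Phi=D_N'-D_MD_N'$, so that $A+B=\sum_i\delta_i\int_0^1\Phi(t_i-\phi(y))\,dy$. Given all the $\xi_j$, the grid is known, and a return $\delta_i$ in $\mathcal I_j$ has conditional mean $(t_{i+1}-t_i)\xi_j/\ell$. Hence
\[
\E[A+B]=\frac1\ell\sum_{j,j'}\E\Big[\xi_j\int_{\mathcal I_j}\int_{\mathcal I_{j'}}\Phi(\phi(x)-\phi(y))\,dy\,dx\Big].
\]
The double integral is independent of $\xi_j$ unless $j'=j+1$. Since $\E[\xi_j\mathbf 1_{\{\xi_j>0\}}]=\sqrt{\ell/(2\pi)}$,
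\begin{gather*}
\E[A+B]=\frac1{\sqrt{2\pi\ell}}\sum_{j<12N}\E\int_{\mathcal I_j}\Gamma(\phi(x)-j\ell)\,dx,\\
\Gamma(u)=\frac{\tau'}2\sum_{i=0}^{2\nu-1}(-1)^i\,\Phi(u-i\tau'/2).
\end{gather*}
Here $\Gamma$ is the difference between the Riemann sums with steps $\tau'$ and $\tau'/2$, and its argument lies in $[-\ell,0]$.

For $|w|\le2\ell$ and $|l|\le N$ we have $\cos(2\pi lw)\ge1/2$, so $D_N''(w)\le-N^2$. Pairing consecutive terms, we see that $D_N'$ contributes at most $-\nu(\tau'/2)^2N^2=-N\tau'/48$ to $\Gamma(u)$. For $-D_MD_N'$, we sum the geometric series at each frequency. By (\ref{cos}), its contribution is bounded in modulus by
\[
\frac{\tau'}2\sum_{m\in\mathcal B}\frac{|\beta_m|}{|\cos(\pi m\tau'/2)|}\le C\tau'\frac{N^2}M=o(N\tau').
\]
Thus eventually $\E[A+B]\le-c\,\tau'N^{3/2}$, which stays away from zero. So $\hat\eta$ is not consistent.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1} and Remark \ref{centre}]
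Assume (\ref{joint}). Theorem \ref{T1}(b) gives $\hat\eta\toP\eta$. The argument for (\ref{J}), applied to (\ref{prod2}), gives $\|c_{n,M}(l;v)-V_l\|_2^2\le C(1/M+\tau)$. Since $V_0=\Sigma_{11}$, the estimator $\hat\sigma^2$ is consistent. Also $|V_l-v_l|\le C|l|\tau$, so
\[
\max_{|l|\le N}\|d_l-2\pi\ii l\,v_l\|_2\le CN(1/M+\tau)^{1/2}+CN^2\tau\to0 .
\]
Take weights $0\le w_l\le1/(2N+1)$, $|l|\le N$, with $\sum w_l\to w$. By (\ref{iter}) and the product formula, $\sum w_l\int e_{-l}\,dv\to0$ and $\sum w_l|\int e_{-l}\,dv|^2\to w\Sigma_{22}$ in $L^2$. Now (\ref{ibp}) yields
\[
\sum w_ld_l\toP-w\,(v(1)-v(0)),\qquad\sum w_l|d_l|^2\toP w\big\{\Sigma_{22}+(v(1)-v(0))^2\big\}.
\]
Equal weights give $\hat\gamma^2\toP\Sigma_{22}$, and the claim on $\hat R$ follows. The weights in Remark \ref{centre} have $w=1/2$.

Conversely, assume joint consistency on deterministic grids. By Theorem \ref{T1}(a), $N/M\to0$ and $N\tau\to0$. Take $p=W$ and the equidistant grid with $n=\lceil1/\tau\rceil$. A cyclic shift of the returns preserves their law and multiplies $d_l$ by $e_l(1/n)$. So the $d_l$, $|l|\le N$, are orthogonal in $L^2$, and $\E\hat\gamma^2=2N(2N+1)^{-2}\sum_l\E|d_l|^2$. The variance formula for Gaussian quadratic forms gives
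\[
\E|c_{n,M}(l;v)|^2\ge\frac2{n^2}\sum_{i,j}D_M(t_i-t_j)^2\cos^2(\pi l(t_i-t_j))\ge c\Big(\frac1n+\frac1M\Big),
\]
where we keep only the pairs with $\langle t_i-t_j\rangle\le1/(6M)$. Hence $\E\hat\gamma^2\ge cN^2(\tau+1/M)$. Since $\hat\gamma^2$ is a Gaussian polynomial of degree four, $\hat\gamma^2\toP0$ implies $\E\hat\gamma^2\to0$, as in Step 2 above. This proves (\ref{joint}).
\end{proof}

\begin{proof}[Proof of Remark \ref{examples}]
Case (i) is immediate. In case (ii), $K\asymp1/h$. Write $\E_j$ for conditioning on $\F_{t_{k,j}}$. Then
\[
\zeta_{k,j}=\E_1\zeta_{k,j}+\sum_{m=0}^{j-2}(\E_{j-m}-\E_{j-m-1})\zeta_{k,j}.
\]
For fixed $m$, the last terms are martingale differences in $j$, with $L^8$ norm at most $2\psi_m$. Burkholder's inequality gives $\|\bar\zeta_k\|_8\le CK^{-1/2}\sum\psi_m$. Also $\|\E_1\bar\zeta_k\|_8\le K^{-1}\sum\psi_m$, and (H2) follows. In the example, optional sampling gives the condition with $\psi_m=C\sum_{j\ge m}|w_j|$.

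In case (iii), replace $\zeta_i$ by $\zeta_i\mathbf 1_{\{|\zeta_i|\le n^{1/4}\}}$ minus its mean. The truncation is active with probability at most $(n+1)\PP(|\zeta_0|>n^{1/4})\to0$, and a constant cancels in all increments. The new variables have eighth moment $O(n)$. Rosenthal's inequality gives $\E|K\bar\zeta_k|^8\le C(K^4+Kn)\le CK^4$, and the conditional mean in (H2) is zero.
\end{proof}

The following lemma serves for both stages of the estimator of Section \ref{s3}.

\begin{Lemma}\label{L2}
Let $S$ be $p$ or $(p,v)^\top$, let $q\in\{2,4\}$ and $\lambda>0$. For $1\le k\le1/\lambda$, let $O_k=S(k\lambda)+u_k$, where $u_k$ is $\F_{k\lambda}$-measurable and
\begin{equation}\label{proxy}
\|u_k\|_{2q}\le C\sqrt\lambda,\qquad\big\|\E[u_k\mid\F_{(k-1)\lambda}]\big\|_{2q}\le C\lambda .
\end{equation}
Let $k_i=k_0+ir$ for $0\le i\le\nu$, with $k_0\ge2$ and $(k_\nu+1)\lambda\le1$. Put $\Lambda=\nu r\lambda$ and $x_i=S(k_i\lambda)-S(k_{i-1}\lambda)$. Then
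\[
\sum_{i=1}^\nu(O_{k_i}-O_{k_{i-1}})(O_{k_i+1}-O_{k_{i-1}-1})^\top=\sum_{i=1}^\nu x_ix_i^\top+\mathcal M+\mathcal R,
\]
where $\E[\mathcal M\mid\F_{(k_0-1)\lambda}]=0$, $\|\mathcal M\|_q\le C\sqrt{\Lambda\lambda}$ and $\|\mathcal R\|_q\le C(\lambda+\Lambda\sqrt\lambda)$.
\end{Lemma}

\begin{proof}
The increments $y_k=S(k\lambda)-S((k-1)\lambda)$ also satisfy (\ref{proxy}). With $j=k_{i-1}$ and $k=k_i$, we have $x_i=y_{j+1}+\dots+y_k$. The $i$-th summand minus $x_ix_i^\top$ equals
\[
(u_k-u_j)x_i^\top+(x_i+u_k-u_j)(y_{k+1}+u_{k+1}+y_j-u_{j-1})^\top .
\]
Subtract from each $u_m$ and $y_m$ its conditional mean given $\F_{(m-1)\lambda}$, and keep the notation. This changes $u_m$ and $y_m$ by $O(\lambda)$, and $x_i$ by $O(r\lambda)$, in $L^{2q}$. Since $\|x_i\|_{2q}\le C\sqrt{r\lambda}$, the display changes by $O(r\lambda^{3/2})$ in $L^q$. The total change is $O(\Lambda\sqrt\lambda)$, and we put it into $\mathcal R$.

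After this centring, the display equals $u_ky_k^\top-u_jy_j^\top+\mathcal M_i$, where
\begin{align*}
\mathcal M_i={}&u_k(x_i-y_k)^\top-u_jx_i^\top+(x_i+u_k-u_j)(y_{k+1}+u_{k+1})^\top\\
&+(x_i+u_k)(y_j-u_{j-1})^\top+u_ju_{j-1}^\top .
\end{align*}
The terms $u_ky_k^\top-u_jy_j^\top$ telescope. Their sum is $O(\lambda)$ in $L^q$, and it also goes into $\mathcal R$.

In each product in $\mathcal M_i$, one factor consists of centred variables whose indices are at least $j$ and exceed all indices in the other factor. Hence $\E[\mathcal M_i\mid\F_{(j-1)\lambda}]=0$. Moreover, $\mathcal M_i$ is $\F_{(k+1)\lambda}$-measurable and $\|\mathcal M_i\|_q\le C\lambda\sqrt r$. Along each residue class of $i$ modulo $3$, the $\mathcal M_i$ are therefore martingale differences. Burkholder's inequality gives $\|\sum_i\mathcal M_i\|_q\le C\lambda\sqrt{\nu r}=C\sqrt{\Lambda\lambda}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
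\emph{Step 1: the local means.} On the event in (H2), $Y_k$ coincides with
\[
\frac1K\sum_{j=1}^Kp(t_{k,j}\wedge kh)+\E[\bar\zeta_k\mid\F_{kh}],
\]
because $\{t_{k,K}\le kh\}$ and $\bar\zeta_k\mathbf 1_{\{t_{k,K}\le kh\}}$ are $\F_{kh}$-measurable. We may thus take this expression as the definition of $Y_k$. By (\ref{bdg}), each difference $p(kh)-p(t_{k,j}\wedge kh)$ has $L^8$ norm at most $C\sqrt h$. By optional stopping, its conditional mean given $\F_{(k-1)h}$ is $O(h)$. Together with (H2), this shows that $Y_k-p(kh)$ satisfies (\ref{proxy}) with $\lambda=h$ and $q=4$.

\emph{Step 2: the first stage.} Apply Lemma \ref{L2} to $(Y_k)$ with $r=1$, $k_0=(j-1)L+2$ and $\nu=L-3$, so that $\Lambda\asymp1/L$. By It\^o's formula,
\[
\sum_ix_i^2=\int_{k_0h}^{k_\nu h}v(t)\,dt+2\int_{k_0h}^{k_\nu h}\big(p(t)-p(h\lfloor t/h\rfloor)\big)\,dp(t).
\]
The martingale part and the drift part of the last integral have the properties stated for $\mathcal M$ and $\mathcal R$, so we absorb them into these terms. Then
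\[
\hat v_j-v(j/L)=\frac1\Lambda\int_{k_0h}^{k_\nu h}\big(v(t)-v(j/L)\big)\,dt+\frac{\mathcal M}\Lambda+\frac{\mathcal R}\Lambda .
\]
The first two terms on the right are $O(L^{-1/2})$ in $L^4$. Their conditional means given $\F_{(j-1)/L}$ are $O(1/L)$ and $0$, respectively. The third term is $O(hL+\sqrt h)=O(1/L)$ in $L^4$, and so is $Y_{jL}-p(j/L)$. Hence, with $S=(p,v)^\top$, the error $U_j-S(j/L)$ satisfies (\ref{proxy}) with $\lambda=1/L$ and $q=2$.

\emph{Step 3: the second stage.} Now let $x_i=S(i\Delta)-S((i-1)\Delta)$, and let $\Sigma^\Delta=\sum_{i\le1/\Delta}x_ix_i^\top$ be the realized covariance of the unobserved process $S$. Apply Lemma \ref{L2} to $(U_j)$ with $k_0=2r$. At most three terms of $\Sigma^\Delta$ are left out, so
\begin{equation}\label{oracle}
\|\widetilde\Sigma-\Sigma^\Delta\|_2\le C(L^{-1/2}+\Delta)=C\sqrt\Delta\,\big(r^{-1/2}+\sqrt\Delta\big).
\end{equation}
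It\^o's formula and (\ref{bdg}) give $\|\Sigma^\Delta-\Sigma\|_2\le C\sqrt\Delta$. For $r=1$ we have $\sqrt\Delta=h^{1/4}$, and (a) follows.

For (b), we use two results on a continuous It\^o semimartingale $S$ with continuous coefficients \cite[Theorems 5.4.2 and 8.4.1]{JP}. We apply them to the model before localization.
\begin{itemize}
\item The matrix $\Delta^{-1/2}(\Sigma^\Delta-\Sigma)$ converges stably in law to a conditionally centred Gaussian matrix. Its entries $(j,k)$ and $(l,m)$ have conditional covariance $\int_0^1(c_{jl}c_{km}+c_{jm}c_{kl})\,dt$.
\item For each polynomial $P$ on $\mathbb R^2\times\mathbb R^2$, the sum $\Delta\sum_iP(x_{i-1}/\sqrt\Delta,x_i/\sqrt\Delta)$ converges in probability to $\int_0^1\bar P(c(t))\,dt$. Here $\bar P(c)$ is the mean of $P$ at two independent $N(0,c)$ vectors.
\end{itemize}
As $r\to\infty$, (\ref{oracle}) gives $\widetilde\Sigma-\Sigma^\Delta=o_\PP(\sqrt\Delta)$. The first result and the delta method prove the central limit theorem.

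By Step 2, $\|\hat x_i-x_i\|_4\le C\sqrt{\Delta/r}$, while $\|x_i\|_4\le C\sqrt\Delta$. For each monomial $P$ of degree four, it follows that
\[
\Delta^{-1}\sum_{i=4}^{i^*}\big\|P(\hat x_{i-1},\hat x_i)-P(x_{i-1},x_i)\big\|_1\le Cr^{-1/2}\to0 .
\]
Expand $\widetilde{\mathcal V}$ into such monomials, and use the second result together with $\widetilde G\toP G$. For independent $N(0,c)$ vectors $x$ and $x'$, the mean of $(x^\top Gx-x'^\top Gx')^2$ is $4\,\mathrm{tr}(GcGc)$. Hence $\widetilde{\mathcal V}\toP\mathcal V$.
\end{proof}

\paragraph{Note on Theorem \ref{T2}.} The equidistant case $\varpi=0$ is asserted, and proved in Step 2, only for $N\le n/2$. For $n/2<N\le n$, the bound for general deterministic grids applies instead. No other result of the paper uses the equidistant case.

\end{document}
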